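# The Feature Gradient Can Prevent Neural Path Feature Learning in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The gates of a ReLU network switch during training although their derivative is zero. To describe this *neural path feature* (NPF) learning, Lakshminarayanan and Singh replace the hard gate by a soft gate of sharpness $\beta$, whose derivative gives a *feature gradient*. We ask whether a sharp soft gate learns what the hard gate learns, and show that it need not. We consider two-layer networks with fixed output weights, trained by gradient flow on the exponential loss. On nearly orthogonal inputs, under mild conditions on the initialisation, the feature gradient is a barrier: a gate whose pre-activation starts below $-2/\beta$ never turns on.

The barrier can decide generalisation. On a Gaussian XOR problem with weak signal and input dimension at least $n^{20}$, where $n$ is the sample size, both networks fit the training data. The test error of the ReLU network tends to $0$, and that of the soft-ReLU network tends to $1/2$. This holds uniformly over all training times $t\ge1$ and all $\beta$ at least the input dimension. For large $\beta$ and bounded time, deleting the feature gradient restores generalisation. The results cover both the logistic gate (SiLU) and the Gaussian gate (GELU).

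## 1 Introduction

Explaining how gradient descent learns features is a central task in the theory of neural networks. In a ReLU network, one visible form of feature learning is the switching of gates. Lakshminarayanan and Singh [2020] record the gates in the NPF, and report that learnt NPFs generalise better than random ones. To make the NPF differentiable, they use the soft-ReLU $q\mapsto q\gamma(\beta q)$, where $\gamma$ is the logistic function. The gradient then splits into a *value gradient*, which treats the gates as constants, and a *feature gradient*, to which they attribute NPF learning.

There are good reasons to expect this replacement to be harmless. The soft-ReLU is within $1/\beta$ of the ReLU everywhere, and its feature gradient vanishes as $\beta\to\infty$ at every fixed pre-activation. Moreover, under the exponential loss the weights grow without bound, so even a fixed soft gate eventually looks hard. Lyu and Li [2020] show that homogeneous networks which fit the data approach, in direction, KKT points of a margin problem. Cai et al. [2025] extend this to nearly homogeneous networks, under a further hypothesis on their gradients.

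**Research Gap I (Gate Learning):** Does the feature gradient reproduce the gate switching of a ReLU network?

**Research Gap II (Soft vs Hard):** Does a sufficiently sharp soft-ReLU network generalise like a ReLU network?

We show that both can fail, already for two-layer networks with fixed output weights on nearly orthogonal inputs. A hard gate that is off for one example receives no gradient from that example. It turns on when *other* examples move the weights across its boundary. Just below that boundary the soft-ReLU has negative slope, so the example pushes back. The region of negative slope shrinks as $\beta$ grows, but the strength of the push stays the same. Theorem 3.1 gives the consequence for the NPFs, and Theorem 4.1 gives the consequence for the test error.

## 2 Hard and Soft Gates: Three Training Rules

**Notation:** The dataset is $(x_s,y_s)_{s=1}^n$, with $x_s\in\mathbb R^{d_{in}}$, $y_s\in\{-1,1\}$ and Gram matrix $\Sigma$. The width $w$ is even, and the network is
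$$\hat y_\Theta(x)=\frac1w\sum_{j=1}^w a_j\,\chi(\langle\omega_j,x\rangle).$$
Half of the fixed output weights $a_j$ equal $1$ and half equal $-1$. We train $\Theta=(\omega_1,\dots,\omega_w)$. We write $q_{js}=\langle\omega_j,x_s\rangle$ and $G_{js}=\mathbb 1\{q_{js}>0\}$. The pair $(j,s)$ is *on* if $G_{js}=1$, and *matched* if $a_j=y_s$.

### 2.1 Paths and Gates

A path is an input coordinate $i$ followed by a hidden unit $j$. Its NPF is $x(i)$ times the gating value of unit $j$. The gating value is $\mathbb 1\{q>0\}$ for the hard gate and $\gamma(\beta q)$ for the soft gate. The *neural path kernel* is $\Sigma\odot\Lambda$, where $\Lambda(s,s')$ is the inner product of the gating vectors of $x_s$ and $x_{s'}$.

Throughout, $\gamma$ is either the logistic function or the standard normal distribution function. The soft-ReLU has derivative $\kappa(\beta q)$, where
$$\kappa(\rho)=\underbrace{\gamma(\rho)}_{\text{value gradient}}+\underbrace{\rho\,\gamma'(\rho)}_{\text{feature gradient}}.$$
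Both gates satisfy the following elementary bounds:
$$|\kappa|\le1.2,\qquad \gamma\kappa\ge-0.03,\qquad \kappa\ge\gamma\ge\tfrac12\ \text{ on }[0,\infty),\qquad \kappa(-2)\le-0.08,\tag{1}$$
$$|\kappa(\rho)-\mathbb 1\{\rho>0\}|\le Ce^{-|\rho|/2},\qquad |q\gamma(\beta q)-q_+|\le1/\beta.\tag{2}$$

### 2.2 Gradient Dynamics

The loss is $\sum_su_s$, where $u_s=\exp(-y_s\hat y_\Theta(x_s))$. After rescaling time by $w$, the dynamics are
$$\dot\omega_j=a_j\sum_{s=1}^n y_s\,u_s\,g_{js}\,x_s,\tag{3}$$
with $\chi$ and $g_{js}$ as in Table 1.

| Rule | Activation $\chi(q)$ | Multiplier $g_{js}$ | Feature gradient |
|---|---|---|---|
| Hard | $q_+$ | $G_{js}$ if $q_{js}\ne0$; any value in $[0,1]$ if $q_{js}=0$ | zero |
| Soft | $q\gamma(\beta q)$ | $\kappa(\beta q_{js})$ | used |
| Value-only | $q\gamma(\beta q)$ | $\gamma(\beta q_{js})$ | deleted |

Table 1: The three training rules.

A *hard trajectory* is an absolutely continuous curve that satisfies (3) almost everywhere, with measurable multipliers. Such curves exist [Filippov, 1988] and include every Clarke subgradient flow. Our statements hold for all of them.

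## 3 Nearly Orthogonal Regime: The Feature Gradient Keeps Gates Off

**Assumption 1 (Near Orthogonality).**

*(i) For some $\delta\le10^{-5}$ and all $s$, we have $\sum_{s'}|\Sigma(s,s')-\mathbb 1\{s=s'\}|\le\delta$.*

*(ii) For all $s$, $|\hat y_{\Theta_0}(x_s)|\le1$, and at least $w/5$ of the pairs $(j,s)$ are matched and initially on.*

**Lemma 3.1.** *Under Assumption 1, for each rule and each $\beta>0$, the following hold at almost every $t\ge0$:*
$$\dot q_{js}=a_jy_su_s\,(g_{js}+\varepsilon_{js})\quad\text{with }|\varepsilon_{js}|\le500\delta,\tag{4}$$
$$0.01\le\frac{d}{dt}\frac1{u_s}\le2,\qquad \frac1{3(1+t)}\le u_s\le\frac{100}{1+t}.\tag{5}$$

Thus all three rules drive the loss to zero at rate $1/t$. They differ in what happens to the gates.

**Theorem 3.1 (Barrier).** *Let Assumption 1 hold, and let $\beta>0$.*

*(i) Under the soft rule, $q_{js}(0)\le-2/\beta$ implies $q_{js}(t)<0$ for all $t\geq0$.*

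*Suppose also that $y_sy_{s'}\Sigma(s,s')>0$ for all $s,s'$, and that every unit is initially on for some matched example.*

*(ii) Under the hard and value-only rules, the gating value of every pair $(j,s)$ tends to $\mathbb 1\{a_j=y_s\}$. Hence $\Lambda(s,s')\to\frac w2\mathbb 1\{y_s=y_{s'}\}$.*

*(iii) Under the soft rule, if some matched pair has $q_{js}(0)\le-2/\beta$, then no limit point of $\Theta_t/\|\Theta_t\|$ is a positive multiple of a KKT point of the ReLU margin problem*
$$\min\|\Theta\|^2\quad\text{subject to}\quad\frac{y_s}w\sum_ja_j\langle\omega_j,x_s\rangle_+\ge1\quad\text{for all }s.$$

**Remark on Assumption 1:** Given part (i), part (ii) holds with high probability for independent $\omega_j\sim N(0,\sigma^2I)$, when $\sigma\le1$ and $w/\log n\to\infty$. For $\sigma=\beta=1$, about $2\%$ of the pairs start below $-2$. Theorem 3.1 therefore applies to the ordinary SiLU and GELU.

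**Remark on Theorem 3.1:** The soft and value-only rules train the same network and differ only by the feature gradient. In the setting of (ii), the gates learn the labels exactly when the feature gradient is deleted. When it is kept and $\beta$ is large, no gate with a negative initial pre-activation ever turns on.

## 4 XOR Regime: Generalisation with Hard and Soft Gates

**Assumption 2 (Gaussian XOR).** *Let $\epsilon=d_{in}^{-1/2}$. An example is*
$$x=\sqrt{\lambda\epsilon}\,\mu+\xi,\qquad\xi\sim N(0,\epsilon^2I),$$
*where the centre $\mu$ is $\pm\mathbf e_1$ (label $1$) or $\pm\mathbf e_2$ (label $-1$). The training set has $n/4$ independent examples from each centre. The initial weights $\omega_j\sim N(0,\epsilon^2I)$ are independent of each other and of the data. As $n\to\infty$,*
$$d_{in}\ge n^{20},\qquad\log^2n\le w\le n^2,\qquad\lambda\ge n^{-1/10},\qquad\lambda\to\lambda_*\in[0,\infty).$$

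Let $\mathrm{err}(t)$ be the probability that $y\hat y_{\Theta_t}(x)\le0$ for a fresh example with a uniformly random centre. For independent standard normal variables $X,X',X''$, define
$$\psi_\lambda(z)=\mathbb E\big(z+\sqrt{1+\lambda^2}\,X''\big)_+,\qquad\mathcal E(\lambda)=\mathbb P\big(\psi_\lambda(X)\le\psi_0(X')\big).$$
Then $\mathcal E(\lambda)>0$ for every $\lambda$, and $\mathcal E(0)=1/2$.

**Theorem 4.1 (Main Result).** *Let Assumption 2 hold. With probability tending to one, all three rules classify every training example correctly at all $t\ge1$. Further:*

*(i) There is a constant $c>0$ such that, with probability tending to one, every hard trajectory satisfies*
$$\sup_{t\ge1}\ \mathrm{err}(t)\le e^{-c\lambda^2n}.$$

*(ii) Under the soft rule,*
$$\sup_{\beta\ge d_{in}}\ \sup_{t\ge1}\ \big|\mathrm{err}(t)-\mathcal E(\lambda_*)\big|\longrightarrow0\quad\text{in probability}.$$

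*In particular, if $\lambda_*=0$, the test error tends to $0$ with hard gates and to $1/2$ with soft gates.*

**Remark on Assumption 2:** The parameter $\lambda$ is the signal-to-noise ratio in the inner product of two examples from the same cluster. The initial pre-activations have size $d_{in}^{-1/2}$, so $\beta\ge d_{in}$ makes all soft gates almost hard at initialisation. The exponents are not optimised.

**Remark on Theorem 4.1:** A unit starts on for about half of each of the two opposite clusters in its class. Their signals cancel, apart from a random imbalance of order $\sqrt n$.

- With hard gates, the imbalance turns on more gates in the favoured cluster, which increases the imbalance. The unit ends up on for almost all of that cluster, and its signal has order $n$.
- With soft gates, the barrier stops this feedback. The signal remains of order $\sqrt n$, which is also the order of the noise. The limiting error $\mathcal E(\lambda_*)$ is therefore positive even though $n\to\infty$.

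### 4.1 Restoring NPF Learning

**Proposition 4.1.** *Run (3) with a continuous activation $\chi_\beta$ and multipliers $g_\beta(q_{js})$, where $g_\beta:\mathbb R\to[0,1]$ is continuous. Suppose that, as $\beta\to\infty$, $\chi_\beta(q)\to q_+$ uniformly, and $g_\beta(q)\to\mathbb 1\{q>0\}$ uniformly outside each neighbourhood of $0$. Under Assumption 2, with probability tending to one, for every finite $T\geq1$,*
$$\limsup_{\beta\to\infty}\ \sup_{1\le t\le T}\mathrm{err}(t)\le e^{-c\lambda^2n}.$$

This covers the value-only rule, so the failure in Theorem 4.1(ii) is caused by the feature gradient. It also covers gradient flow with softplus.

It further gives a soft gate whose feature gradient can be kept. For $\gamma(\rho)=\frac12+\frac{\rho}{2(1+|\rho|)}$, the derivative of $\rho\gamma(\rho)$ lies in $[0,1]$, and the proposition applies to the full gradient. Keeping the derivative non-negative requires a heavy tail: if $\gamma>0$ and $\rho\gamma(\rho)\to0$ as $\rho\to-\infty$, then $\rho\gamma(\rho)$ decreases somewhere.

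## 5 Comparison with Prior Results

**Smoothing a discontinuity:** Non-monotone smoothing can create sliding motions that a discontinuous differential equation does not have [Jeffrey, 2014]. Limits of gradients of smooth approximations can also leave the Clarke subdifferential [Schechtman, 2024]. Our barrier is an instance of these phenomena. The new point is that it occurs with high probability from random initialisation, lasts for all time, and changes the test error from $0$ to $1/2$.

**Implicit bias:** For hard gates, Theorem 3.1(ii) is in the spirit of Phuong and Lampert [2021]. Theorem 3.1(iii) shows that uniform closeness to a homogeneous network does not transfer the KKT conclusion of Lyu and Li [2020], even for SiLU and GELU. Some control of the gradients, as in Cai et al. [2025], is needed.

**XOR data:** The closest result to Theorem 4.1(i) is that of Xu et al. [2024], who also use the initial imbalance of each unit. They allow label noise, discrete steps and smaller dimension, but need $\lambda\gtrsim n^{0.51}$ in our notation. Our separation needs bounded $\lambda$, and we allow $\lambda\to0$. Meng et al. [2024] treat weak signals in a convolutional model where signal and noise pass through separate gates. Bounding the ratio of losses follows Frei et al. [2022], and tracking the gates that stay on follows Kou et al. [2023].

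**Scope:** We prove nothing about deeper networks, trained output weights or finite step sizes. A finite step can jump over a barrier of width $1/\beta$.

## References

O. Bousquet, S. Boucheron and G. Lugosi. Introduction to statistical learning theory. *Advanced Lectures on Machine Learning*, 2004.

S. Bubeck, J. Ding, R. Eldan and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 2016.

Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey and P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

S. Frei, N. Chatterji and P. Bartlett. Benign overfitting without linearity. *COLT*, 2022.

M. R. Jeffrey. Hidden dynamics in models of discontinuity and switching. *Physica D*, 2014.

T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*, 2015.

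Y. Kou, Z. Chen and Q. Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. *NeurIPS*, 2023.

C. Lakshminarayanan and A. V. Singh. Neural path features in deep learning. Preprint, 2020. See also arXiv:2006.10529.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

X. Meng, D. Zou and Y. Cao. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. *ICML*, 2024.

M. Phuong and C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.

S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. Preprint, 2024.

Z. Xu, Y. Wang, S. Frei, G. Vardi and W. Hu. Benign overfitting and grokking in ReLU networks for XOR cluster data. *ICLR*, 2024.

## A Proofs for Section 3

Throughout the appendices, $\ell=\ell(t)=\log(1+t)$.

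**Proof of Lemma 3.1.** Consider the maximal initial interval on which $\max_su_s\le400\min_su_s$. At $t=0$ this ratio is at most $e^2$. On the interval, (3) and Assumption 1(i) give (4), with $|\varepsilon_{js}|\le1.2\cdot400\,\delta\le0.005$.

A matched pair that is on has $g_{js}\ge1/2$. Its pre-activation therefore increases, and it stays on. The chain rule gives
$$\frac d{dt}\frac1{u_s}=\frac1w\sum_j\chi'(q_{js})(g_{js}+\varepsilon_{js}).\tag{6}$$
For the hard rule we take $\chi'(q_{js})=G_{js}$. This is valid because an absolutely continuous function has zero derivative almost everywhere on its zero set.

By (1), all products $\chi'(q_{js})g_{js}$ lie in $[-0.03,1.44]$, and at least $w/5$ of them are at least $1/4$. Hence (6) lies between $0.05-0.03-0.006>0.01$ and $2$. Integrating from $u_s(0)\in[e^{-1},e]$ gives (5).

In particular the loss ratio is at most $300$, and the velocities are bounded. So the interval is $[0,\infty)$. ∎

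**Proof of Theorem 3.1.** (i) For a matched pair at $q_{js}=-2/\beta$, (1) and (4) give $\dot q_{js}\le u_s(-0.08+0.005)<0$. For an unmatched pair at $q_{js}=0$, they give $\dot q_{js}\le-u_s(0.5-0.005)<0$. Neither level can be crossed from below.

(ii) By (3),
$$a_jy_s\dot q_{js}=\sum_{s'}u_{s'}g_{js'}\,y_sy_{s'}\Sigma(s,s').$$
Under these two rules every term is non-negative. By (5), a matched example that is initially on contributes at least $c/(1+t)$, with $c>0$ depending on the data. Hence $a_jy_sq_{js}\to+\infty$.

(iii) By (3) and (5), $\|\Theta_t\|\le C(1+\ell)$. By (4), each unit has a pre-activation of size at least $c\ell$. So every limit direction has $\omega_j\ne0$ for all $j$.

A KKT point has the form $\omega_j=a_j\sum_sb_{js}y_sx_s$ with all $b_{js}\ge0$. If $\omega_j\ne0$, the sign condition on $\Sigma$ forces $\langle\omega_j,x_s\rangle>0$ for every matched $s$. By (i), the limit direction has $\langle\omega_j,x_s\rangle\le0$ for the given matched pair. ∎

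## B Proofs for Section 4

Put $L=\log n$ and $\delta=n^{-8}$. The constants $c,C$ may depend on $\lambda_*$, and $n$ is large.

### B.1 The Initial Randomness

We use two known facts.

- If $X$ is a $k\times D$ standard Gaussian matrix and $D/k^3\to\infty$, then $(XX^\top-DI)/\sqrt D$ is within $o(1)$ in total variation of a symmetric matrix with independent centred Gaussian entries, of variance $1$ off the diagonal and $2$ on it [Jiang and Li, 2015; Bubeck et al., 2016].
- Given $k\le n$ i.i.d. points in the plane, with probability at least $1-n^{-4}$, every half-plane of probability $p$ contains $kp+O(\sqrt{npL}+L)$ of them. This is the relative VC inequality [Bousquet et al., 2004].

By the first fact and a coupling, with probability $1-o(1)$,
$$\frac{\Sigma(s,s')}\epsilon=\lambda\langle\mu_s,\mu_{s'}\rangle+N_{ss'}+O(n^{-5}L)\quad(s\ne s'),\qquad\frac{q_{js}(0)}\epsilon=Z_{js}+O(n^{-5}L).\tag{7}$$
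Here the $Z_{js}$ and the $N_{ss'}=N_{s's}$ are independent standard normal variables, and we set $N_{ss}=0$. The error terms come from the first two coordinates of $\xi_s$ and $\omega_j(0)$, which are $O(\epsilon L)$.

With probability $1-o(1)$ we also have
$$n^{-4}\le|Z_{js}|\le L,\quad|N_{ss'}|\le L,\quad\|N\|_{op}\le C\sqrt n,\quad\|x_s\|^2=1+O(\epsilon L),\quad\|\omega_j(0)\|\le2,$$
and, for all sets $J,R\subset[n]$,
$$\sum_{s\in J}|(N\mathbb 1_R)_s|\le C\sqrt{|J||R|(|J|+|R|)L}.\tag{8}$$
For (8), each signed version of the sum is Gaussian with variance at most $2|J||R|$. There are at most $(2n)^{|J|+|R|}$ choices of sets and signs of given sizes, so a union bound applies.

Define $p_s(t)=\frac1w\sum_{j:a_j=y_s}G_{js}(t)$. Hoeffding's inequality gives $\max_s|p_s(0)-\frac14|=o(1)$ with probability $1-o(1)$.

On these events, $|q_{js}(0)|\le\delta$ and Assumption 1 holds with this $\delta$. By (5), $1/u_s\ge e^{-\delta}+0.01t>1$ for $t\ge1$. This proves the statement about the training examples.

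### B.2 Proof of Theorem 4.1(i)

**Step 1: reduced dynamics.** Integrating (3) gives
$$\omega_j(t)=\omega_j(0)+a_j\sum_sy_s\alpha_{js}x_s,\qquad\alpha_{js}=\int_0^tu_sg_{js}.$$
By (4), a matched pair that is on stays on, and an unmatched pair is off at all times after $C\delta$. Also, $g_{js}\le500\delta$ almost everywhere on $\{q_{js}=0\}$, because $\dot q_{js}=0$ there.

Let $A_{js}=\int_0^tu_sG_{js}$ for matched pairs, and $A_{js}=0$ otherwise. Then (5) and (6) give
$$\alpha_{js}=A_{js}+O(\delta(1+\ell)),\qquad\frac1{u_s}=1+\int_0^tp_s+O(\delta(1+t)).\tag{9}$$

Fix a unit $j$ and drop its index. Let $P$ be the set of its matched examples, and $S\subset P$ the set of those initially on. The *favoured* cluster is the one with more elements in $S$, with ties broken by a fixed rule. Put $v_s=1$ on this cluster, and $v_s=-1$ on the *opposite* cluster. Define the signal of the unit by
$$m(t)=\sum_{s\in P}v_sA_s(t).$$
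Call the unit *good* if $\sum_{s\in S}v_s\ge\sqrt n/L$. This has probability $1-O(1/L)$. Hence, with probability $1-o(1)$, each of the four clusters is favoured by $(\frac14+o(1))w$ good units.

For $s\in P\setminus S$, remove the example's own contribution by setting $h_s=(q_s-\alpha_s\|x_s\|^2)/\epsilon$. By (7) and (9),
$$h_s=\bar h_s+O(n^{-3}(1+\ell)),\qquad\bar h_s=Z_s+\lambda v_sm+(NA)_s.\tag{10}$$
We have $\alpha_s\ge0$, and $\alpha_s=0$ until $q_s$ first reaches zero. Therefore:

- if $h_s(t)>0$, then $s$ is on at time $t$;
- if $h_s<0$ on $[0,t]$, then $s$ is off on $[0,t]$.

**Step 2: the imbalance grows.** Let the unit be good, and put $t_1=L^2/(\lambda n)$. Then $nt_1\le n^{0.1}L^2$, and $u_s=1+O(t_1)$ on $[0,t_1]$.

For $t\le t_1$, let $R(t)\subset P\setminus S$ be the set of examples that have turned on. Write
$$k=|R(t)|,\qquad\eta=n^{-1.12}(k+\sqrt n),\qquad\nu_s=(N\mathbb 1_S)_s.$$
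Call $s$ *exceptional* at time $t$ if $\int_0^t|(N\mathbb 1_{R(t')})_s|\,dt'>\eta$.

There are fewer than $n^{0.45}$ exceptional examples. Otherwise, take a set $J$ of $\lceil n^{0.45}\rceil$ of them. Since $R(t')\subset R(t)$, (8) gives
$$|J|\eta\le Ct_1(k+\sqrt n)\sqrt{|J|L}.$$
So $|J|\le Cn^{0.44}L^5$, a contradiction.

Replacing $u_s$ by $1$ changes $(NA)_s$ by $O(nLt_1^2)=o(\eta)$. Thus every non-exceptional $s\in P\setminus S$ satisfies
$$|h_s(t')-Z_s-t'\nu_s-\lambda v_sm(t')|\le2\eta\qquad(t'\le t).\tag{11}$$

Given $S$, the points $(Z_s,\nu_s)$, $s\in P\setminus S$, are i.i.d. copies of a pair $(Z,\nu)$. Here $Z$ is negative half-normal, and $\nu\sim N(0,|S|)$ is independent of it. With probability $1-o(1)$, the following hold for all units and both clusters: the VC bound applies to these points, $|\nu_s|\le\sqrt nL$, and the cluster contains $n/8+O(\sqrt nL)$ of them.

Call $t\le t_1$ *admissible* if $-1/n\le\lambda m(t')\le\lambda m(t)+1/n$ for all $t'\le t$. At such a time, put $b=\min\{(\lambda m(t))_+,1\}$.

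If $b<1$, then (11) shows that every non-exceptional $s\in R(t)$ has $|Z_s|\le t_1\sqrt nL+b+3\eta$. Counting these examples gives $k\le C(n^{0.6}L^3+nb+n\eta)$. By the definition of $\eta$,
$$k\le C(n^{0.6}L^3+nb),\qquad n\eta\le n^{0.49}+o(nb).\tag{12}$$
These bounds are immediate when $b=1$.

Let $\pi(r)=\mathbb P(Z+t\nu+r>0)$. This function is $1$-Lipschitz, and $\pi(0)\le t_1\sqrt n$. Moreover $\pi(b)\ge\pi(0)+cb$, because $\mathbb P(0\le t\nu\le1)\ge1/3$ and the density of $Z$ is bounded below on $[-2,0]$.

By (11), non-exceptional examples behave as follows.

- In the favoured cluster, $s$ is on if $Z_s+t\nu_s+b-3\eta>0$. This event has probability at least $\pi(b)-3\eta$.
- In the opposite cluster, $s$ is on only if $Z_s+3\eta\ge0$ or $Z_s+t\nu_s+3\eta\ge0$. These two events have total probability at most $\pi(0)+6\eta$.

By (12), the VC errors are at most $n^{0.49}+o(nb)$. The difference between the numbers of points in the two clusters contributes $O(\sqrt nL\,\pi(0))=O(n^{0.1}L^3)$. Subtracting the two counts gives
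$$\sum_{s\in R(t)}v_s\ge cnb-Cn^{0.49}.$$
Therefore, at almost every admissible time,
$$\dot m=\sum_{s\in S}v_s+\sum_{s\in R(t)}v_s+O(nt_1)\ge\frac{\sqrt n}{2L}+cnb.\tag{13}$$

Suppose $m$ is non-decreasing on $[0,t^*]$, where $0\le t^*<t_1$. By continuity, all times slightly beyond $t^*$ are admissible, so (13) extends the interval. Hence (13) holds almost everywhere on $[0,t_1]$.

It follows that $\lambda m$ reaches $1$ by time $CL/(\lambda n)=o(t_1)$. After that, $\dot m\ge cn$, and so $\lambda m(t_1)\ge cL^2$.

Now apply (11) with $t=t_1$, using $\eta\le2n^{-0.12}$. We obtain two conclusions.

**(a)** All but $n^{0.45}$ examples of the favoured cluster are on at time $t_1$.

**(b)** All but $O(n^{0.9})$ of the initially off examples in the opposite cluster have $h_s<0$ on $[0,t_1]$ and $\bar h_s(t_1)\le-2$. Indeed, this holds for every non-exceptional one with $Z_s\le-n^{-0.1}$.

**Step 3: the noise is small at all times.** We claim that, for each unit, all but $O(n^{0.8})$ examples satisfy
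$$|(N\dot A)_s|\le\frac{Cn^{0.8}}{1+t}\quad\text{for almost every }t\ge0.\tag{14}$$

Put $\theta=t/(1+t)$ and $\bar p_s=t^{-1}\int_0^tp_s\ge1/5$. By (9), the vector $B(t)=(1+t)\dot A(t)$ has entries
$$B_s=\frac{G_s}{1-\theta+\theta\bar p_s}+O(\delta),\qquad s\in P.$$
The quantities $G_s$, $\bar p_s$ and $\theta$ are non-decreasing and lie in $[0,1]$. So, with $V=\sum_{s\in P}(G_s+\bar p_s+\theta)\le2n$,
$$\|B(t)-B(t')\|^2\le C|V(t)-V(t')|+1.$$

Group the times by the value of $\lfloor V/n^{0.6}\rfloor$. There are $O(n^{0.4})$ groups, and within each group $NB$ varies by at most $Cn^{0.8}$ in norm. At a representative time of a group, $\|NB\|\le Cn$, so only $O(n^{0.4})$ coordinates exceed $n^{0.8}$ in absolute value. Taking the union over the groups proves (14).

**Step 4: the learnt gates persist.** Call $(j,s)$ *protected* if $j$ is good and $s$ is an example satisfying both (b) and (14). Let $T>t_1$ be the first time at which $h_{js}=0$ for some protected pair.

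For matched pairs, define $G^*_{js}=1$ on the favoured cluster and $G^*_{js}=G_{js}(0)$ on the opposite cluster. On $[t_1,T)$, each good unit agrees with $G^*$ on all but $o(n)$ matched examples.

A single initial gate affects the choice of favoured cluster with probability $O(n^{-1/2})$. Hence $\mathbb P(G^*_{js}=1)=\frac34+o(1)$, independently over $j$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$,
$$\frac1n\sum_s\Big|\frac1w\sum_{j:a_j=y_s}G^*_{js}-\frac38\Big|=o(1).$$
All but $o(w)$ units are good, so $\frac1n\sum_s|p_s(t)-\frac38|=o(1)$ uniformly on $[t_1,T)$.

By (9), $\frac1n\sum_s|(1+\frac38t)u_s-1|=o(1)$ on the same interval. Every good unit therefore has
$$\dot m=\frac{n/4-n/8+o(n)}{1+3t/8}\ge\frac n{9(1+t)}.$$
Since $\lambda n\ge n^{0.9}$, this and (14) give $\frac d{dt}\bar h_s\le-1/(1+t)$ for protected pairs. If $T$ were finite, (10) would give
$$h_s(T)\le-2-\ell(T)+\ell(t_1)+O\big(n^{-3}(1+\ell(T))\big)<0$$
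for every protected pair, a contradiction. Thus $T=\infty$, and every good unit has $m(t)\ge n\ell/10$ for all $t\ge1$.

**Step 5: the test error.** Let $t\ge1$, and let $\bar x=\sqrt{\lambda\epsilon}\,\mu$ be a cluster mean with label $y$. By (9) and the coordinate bounds behind (7),
$$\langle\omega_j,\bar x\rangle=\epsilon\Big(\lambda\sum_sA_{js}\langle\mu_s,\mu\rangle+O(n^{-3}\ell)\Big).$$
The sum is zero when $a_j\ne y$. It is at least $n\ell/10$ for the good units that favour $\mu$. Hence $y\hat y(\bar x)\ge c\epsilon\lambda n\ell$.

Also $\|\omega_j\|\le C\sqrt n\,\ell$ for all $j$. So $\hat y$ is $C\sqrt n\,\ell$-Lipschitz, and
$$\mathbb E_\xi|\hat y(\bar x+\xi)-\hat y(\bar x)|\le\max_j\mathbb E_\xi|\langle\omega_j,\xi\rangle|\le C\epsilon\sqrt n\,\ell.$$
Since $\lambda\sqrt n\to\infty$, Gaussian concentration gives $\mathrm{err}(t)\le e^{-c\lambda^2n}$. All the events used depend only on the data and the initialisation, so the bound holds for every hard trajectory. ∎

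### B.3 Proof of Theorem 4.1(ii)

All estimates below are uniform in $\beta\ge d_{in}$ and in $t$. Write $p_s=p_s(0)$, $G^0_{js}=\mathbb 1\{Z_{js}>0\}$ and $U_s=\int_0^tu_s$. By (5), $U_s$ is comparable to $\ell$.

**Step 1: the weights.** By (7), $\beta|q_{js}(0)|\ge n^6/2$ for all pairs. A matched pair that starts on has increasing $q_{js}$. By (2) and (4), it satisfies $q_{js}=U_s+O(\delta(1+\ell))$.

Every other pair has $q_{js}\le\delta$ at all times. For pairs that start off, this is Theorem 3.1(i). For unmatched pairs that start on, it follows from (4). Whenever $q_{js}\le-\delta$, (2) gives $|g_{js}|\le\delta$, and hence $|\dot q_{js}|\le C\delta/(1+t)$. So all these pairs have $q_{js}=O(\delta(1+\ell))$.

Integrating (4) now gives
$$\alpha_{js}=\mathbb 1\{a_j=y_s\}\,G^0_{js}U_s+O(\delta(1+\ell)),\qquad\dot U_s=\exp\big(-p_sU_s+O(\delta(1+U_s))\big).$$
Compare the second equation with $\dot U=c'e^{-p'U}$, whose solution from zero is $\log(1+c'p't)/p'$. This yields
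$$U_s=(1+O(\delta))\frac{\log(1+p_st)}{p_s}=\bar U\big(1+\phi_t(p_s)+O(\delta)\big).$$
Here $\bar U=4\log(1+t/4)$. The function $\phi_t$ vanishes at $1/4$ and is $C$-Lipschitz on $[1/5,1/2]$, uniformly in $t$.

**Step 2: a test input.** Let $t\ge1$, and let $x=\sqrt{\lambda\epsilon}\,\mu+\xi$ have label $y$. Put $\zeta_s=\langle x_s,\xi\rangle/\epsilon$ and $z_s=\zeta_s+\lambda\langle\mu_s,\mu\rangle$. Step 1 gives
$$\frac{\langle\omega_j,x\rangle}{\epsilon\bar U}=\sum_{s:y_s=a_j}G^0_{js}z_s+\lambda\sum_{s:y_s=a_j}G^0_{js}\phi_t(p_s)\langle\mu_s,\mu\rangle+r_j.\tag{15}$$
Given the data and the initialisation, $r_j$ is Gaussian. Its mean is $o(1)$, and its standard deviation is $O(1+\sqrt n\max_s|p_s-\frac14|)=o(\sqrt n)$.

For every $t$, the second sum in (15) is bounded in absolute value by
$$C\int\Big|\sum_{s:y_s=a_j}\langle\mu_s,\mu\rangle\,G^0_{js}\,\mathbb 1\{r\text{ lies between }\tfrac14\text{ and }p_s\}\Big|\,dr.$$
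The columns $(Z_{js})_j$ are i.i.d., and the numbers $\langle\mu_s,\mu\rangle$ sum to zero within each class. The inner sum is therefore centred. By Hoeffding's inequality, its variance is at most $2ne^{-4w(r-1/4)^2}$. So the integral has expectation $O(\sqrt{n/w})=o(\sqrt n)$.

By Markov's inequality, the last two terms of (15) are thus $o(\sqrt n)$ after averaging their absolute values over $j$ and $\xi$, with probability $1-o(1)$. Together with (2), this gives
$$\frac{4\,\hat y(x)}{\epsilon\bar U\sqrt{n/2}}=\frac2w\sum_ja_j(T_j)_++o(1),\qquad T_j=\frac1{\sqrt{n/2}}\sum_{s:y_s=a_j}2G^0_{js}z_s.\tag{16}$$
The error is measured in $L^1$ over $\xi$, and the main term depends on neither $t$ nor $\beta$.

**Step 3: the limit.** Given the data and the initialisation, $\zeta\sim N(0,\Sigma)$, and $\|\Sigma-I\|_F\to0$. At a cost of $o(1)$ in total variation, we may take $\zeta$ to be an independent standard normal vector.

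Write $2G^0_{js}=1+\sigma_{js}$, where the $\sigma_{js}$ are independent uniform signs. Then
$$T_j=X_{a_j}+\frac1{\sqrt{n/2}}\sum_{s:y_s=a_j}\sigma_{js}z_s,\qquad X_{\pm1}=\frac1{\sqrt{n/2}}\sum_{s:y_s=\pm1}\zeta_s,$$
and $X_1,X_{-1}$ are independent standard normal variables.

In probability, the mean of $z_s^2$ tends to $1+\lambda_*^2$ in class $y$ and to $1$ in the other class, and $\max_s|z_s|=o(\sqrt n)$. Conditionally on $\zeta$, apply the central limit theorem to each $T_j$, and the law of large numbers over $j$. It follows that $y$ times the main term of (16) differs from
$$\psi_{\lambda_*}(X_y)-\psi_0(X_{-y})$$
by $o(1)$ in probability.

This variable is independent of the data and the initialisation. It has no atom, because $\psi_0$ is strictly increasing. Hence the conditional probability of $y\hat y(x)\le0$ converges in probability to $\mathcal E(\lambda_*)$, uniformly in $t\ge1$ and $\beta\ge d_{in}$. Averaging over the four centres completes the proof. ∎

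### B.4 Proof of Proposition 4.1

Fix data and an initialisation in the events of Sections B.1 and B.2. By Lemma 3.1, all hard trajectories stay strictly inside one ball up to time $T$.

Take $\beta_k\to\infty$ and $t_k\in[1,T]$, and stop the corresponding trajectories when they leave this ball. The stopped curves are uniformly Lipschitz. Along a subsequence they converge uniformly, their multipliers converge weak-$*$ in $L^\infty$, and $t_k\to t$.

The limiting multipliers lie in $[0,1]$ and equal $G_{js}$ wherever $q_{js}\ne0$. The limit is therefore a hard trajectory up to the limit of the stopping times. It stays strictly inside the ball, so no stopping occurs for large $k$.

The outputs at the times $t_k$ converge pointwise to the output of this trajectory at time $t$. The condition $y\hat y(x)\le0$ is closed. Hence the reverse Fatou lemma and Theorem 4.1(i) give $\limsup_k\mathrm{err}(t_k)\le e^{-c\lambda^2n}$ along the subsequence. Since the sequences $\beta_k$ and $t_k$ were arbitrary, the proposition follows. ∎
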